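# A Tracking Framework for Langevin Sampling without Smoothness or Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) samples from a density proportional to $e^{-V}$ by discretizing a diffusion. Its known complexity bounds need either a continuous gradient or some convex structure in $V$. The loss of a deep ReLU net has neither. We show that bounded gradient estimates are enough. If the estimates have norm at most $G$ and the step sizes are exponential with mean $h$, then the KL-divergence from SGLD to the diffusion at time $T$ is $O(G^2h(1+G^2T))$ in every dimension $d$. With a fixed step size, the bound is multiplied by $\sqrt d$, and we prove that the resulting step-size restriction is necessary. These results give stationarity guarantees for every Lipschitz potential, and convergence guarantees under a Poincaré or log-Sobolev inequality. For weakly convex potentials, we also show that fixed steps attain the dimension-free $\epsilon^{-4}$ rate of the stochastic subgradient method.

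## 1 Introduction

Sampling from a density known up to normalization is a basic task in Bayesian learning. For a target $\pi\propto e^{-V}$ on $\mathbb R^d$, SGLD [1] iterates

$$x_{k+1}=x_k-s_kg_k+\sqrt{2s_k}\,\xi_k. \tag{1}$$

Here $s_k$ is the step size, $g_k$ is an unbiased estimate of $\nabla V(x_k)$, and $\xi_k$ is standard Gaussian. With exact gradients, (1) is Langevin Monte Carlo. It discretizes the diffusion

$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t. \tag{2}$$

When $\nabla V$ is Lipschitz, (1) is well understood even for nonconvex $V$. It approximates $\pi$ in polynomially many steps under an isoperimetric inequality [2, 3, 4]. Without such an inequality, it reaches a distribution with small relative Fisher information, the sampling analogue of a stationary point [5]. Both conclusions extend to $s$-Hölder gradients [4, 5], but the iteration counts have exponents of order $1/s$ and give nothing at $s=0$.

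The potentials used in deep learning sit at this endpoint. Their gradients are discontinuous, and they are generally not even weakly convex. Does (1) have a polynomial guarantee when $V$ is only Lipschitz? The usual analysis compares the paths of (1) and (2), and pays for the change of $\nabla V$ within each step. For a $G$-Lipschitz potential this can cost order $G^2$ per unit time, however small the step is.

In this work, we answer the question by comparing the two processes only at times about $1/G^2$ apart. Let $\mu_T$ and $\nu_T$ be their laws at time $T$. For independent exponential step sizes with mean $h$, we prove

$$\mathrm{KL}(\mu_T\|\nu_T)\lesssim G^2h\,(1+G^2T). \tag{3}$$

The constant is absolute, and the drift only needs to be bounded and measurable. The closest earlier result [6] gives order $\sqrt h$ in total variation for exact drifts, with a constant depending on the dimension and the horizon. Controlling these two dependencies is what turns a convergence order into a complexity bound.

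For fixed steps, we prove (3) with $h\sqrt d$ in place of $h$. The difference between the two rules is real. In high dimension, the distance traveled by Brownian motion measures elapsed time very accurately. A Lipschitz potential can use this distance to present one drift at the grid times and another between them. We build such a potential and show that fixed steps can fail to track the diffusion unless $G^2h\lesssim 1/\sqrt d$.

We then apply these bounds to stationarity, to isoperimetric targets, and to ReLU nets. Finally, we treat weakly convex potentials through an envelope of the KL-divergence in Wasserstein space. In that case fixed steps also have a dimension-free stationarity guarantee. All proofs are in the Appendix.

## 2 Divergence Measures

Throughout, $c$ and $C$ are positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

### 2.1 Rényi divergence

For $\alpha>1$, let

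$$R_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int\Big(\frac{d\mu}{d\nu}\Big)^\alpha d\nu .$$

It satisfies $2\,\mathrm{TV}^2\le\mathrm{KL}\le R_\alpha$, where $\mathrm{TV}$ is total variation distance.

### 2.2 Relative Fisher information

For $\pi\propto e^{-U}$ and absolutely continuous $\nu$, the Fisher information $\int|\nabla\log(d\nu/d\pi)|^2d\nu$ has the variational form

$$\mathrm{FI}(\nu\|\pi)=\sup_{w\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\int\big(2\langle w,\nabla U\rangle-2\operatorname{div}w-|w|^2\big)\,d\nu. \tag{4}$$

We take (4) as its definition. It is convex in $\nu$.

We call $\mu$ **$(\delta,\epsilon)$-stationary** if some $\nu$ satisfies $\mathrm{TV}(\mu,\nu)\le\delta$ and $\mathrm{FI}(\nu\|\pi)\le\epsilon^2$. As in nonsmooth optimization, passing to a nearby point is necessary: Theorem 5(d) shows that SGLD's own Fisher information need not be small.

The Poincaré constant $C_P$ and log-Sobolev constant $C_{LS}$ of $\pi$ are the best constants in

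$$\mathrm{Var}_\pi f\le C_P\,\mathbb E_\pi|\nabla f|^2,\qquad \mathrm{KL}(\nu\|\pi)\le\tfrac12C_{LS}\,\mathrm{FI}(\nu\|\pi).$$

### 2.3 Wasserstein distance

We write $W_2^2(\mu,\nu)$ for the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$.

## 3 Discretization error in SGLD: a tracking framework

An oracle is a measurable map $g(x,\omega)\in\mathbb R^d$, where $\omega$ is drawn afresh at each call. Unless stated otherwise, we assume $|g|\le G$. Put $b(x)=-\mathbb E\,g(x,\omega)$. In this section $b$ need not be a gradient.

We also allow a Gaussian prior with precision $\lambda\ge0$, which is integrated exactly. Given times $t_0=0$ and $t_{k+1}=t_k+s_k$, define

$$dX_t=-(\lambda X_t+g_k)\,dt+\sqrt2\,dB_t\quad\text{on }[t_k,t_{k+1}),\qquad g_k=g(X_{t_k},\omega_k). \tag{5}$$

Each step takes one oracle call and one Gaussian draw. For $\lambda=0$ this is (1). To output $X_T$, one shortens the last step. We consider two rules:

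- **Random steps:** the $s_k$ are independent exponential variables with mean $h$.
- **Fixed steps:** $s_k=h$. For this rule we always take $\lambda=0$.

Under either rule, reaching time $T$ takes at most $1+T/h$ oracle calls in expectation.

Let $\mu_t$ be the law of $X_t$. Let $P_t$ be the semigroup of

$$dY_t=(b(Y_t)-\lambda Y_t)\,dt+\sqrt2\,dB_t,$$

which has a unique weak solution by Girsanov's theorem. Write $\nu_t=\mu_0P_t$.

**Theorem 1.** *For random steps, any initial law, any $\alpha\ge2$ and any $s,T\ge0$,*

$$R_\alpha(\mu_{s+T}\|\mu_sP_T)\lesssim\alpha\,G^2h\,\big(1+(\alpha^2G^2+\lambda)T\big).$$

The bound holds for a single gradient estimate per step, so no minibatching is required. The next theorem covers the standard step rule.

**Theorem 2.** *For fixed steps, any initial law, any $\alpha\ge2$ and any $s,T\ge0$,*

$$R_\alpha(\mu_{s+T}\|\mu_sP_T)\lesssim\alpha\,G^2h\sqrt d\,\big(1+\alpha^2G^2T\big).$$

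To state consequences for both rules together, set $\kappa=h$ for random steps and $\kappa=h\sqrt d$ for fixed steps, and let

$$\mathrm{err}(T)=G^2\kappa\,\big(1+(G^2+\lambda)T\big).$$

## 4 Tracking framework applied to different targets

In this section $V$ is $G$-Lipschitz, $\mathbb E\,g(x,\omega)=\nabla V(x)$ for almost every $x$, and $\pi\propto e^{-V(x)-\lambda|x|^2/2}$ is a probability measure. The oracle may return any vector of norm at most $G$ at the kinks of $V$.

### 4.1 Arbitrary Lipschitz potentials: stationarity

Let $\bar\mu_T=\frac1T\int_0^T\mu_t\,dt$, the law obtained by stopping at a uniformly random time.

**Corollary 1.** *Suppose $\mathrm{KL}(\mu_0\|\pi)\le K_0$ and let $T=K_0/\epsilon^2$. If $\mathrm{err}(T)\le c\delta^2$, then $\bar\mu_T$ is $(\delta,\epsilon)$-stationary.*

*In particular, for $K_0\ge1$, $\delta\le1$, $\epsilon\le G$ and $\lambda\le G^2$, an expected number*

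$$O\Big(\frac{G^4K_0^2}{\epsilon^4\delta^2}\Big)$$

*of oracle calls suffices with random steps. With fixed steps, $\sqrt d$ times as many suffice.*

### 4.2 Isoperimetric targets: convergence

**Corollary 2.** *(a) Let $\delta\le1$ and $T=\frac12C_P\big(R_2(\mu_0\|\pi)+\log(2/\delta^2)\big)$. If $\mathrm{err}(T)\le c\delta^2$, then $\mathrm{KL}(\mu_T\|\pi)\le\delta^2$.*

*(b) For every $T\ge C_{LS}$,*

$$R_2(\mu_T\|\pi)\le(3/4)^{\lfloor T/C_{LS}\rfloor}R_2(\mu_0\|\pi)+C\,\mathrm{err}(C_{LS}).$$

Part (b) bounds the bias uniformly in time. The dimension can still enter these statements through the initialization and the isoperimetric constants. With a Gaussian prior it does not enter at all.

**Example 1.** Let $\lambda>0$ and start from the prior $\mu_0=N(0,I/\lambda)$. Gaussian concentration gives

$$R_2(\mu_0\|\pi)=\log\big(\mathbb E_{\mu_0}e^V\cdot\mathbb E_{\mu_0}e^{-V}\big)\le G^2/\lambda .$$

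Moreover, $C_{LS}\le\lambda^{-1}\exp(G^2/\lambda+4G/\sqrt\lambda)$ [7]. With random steps, the cost of both stationarity and convergence is therefore bounded in terms of $G$, $\lambda$ and the accuracy alone. The bound for stationarity is polynomial in these quantities.

## 5 Tracking framework applied to neural net potentials

The loss of a deep net is only locally Lipschitz in its weights. It is enough, however, to bound the oracle near the region that the diffusion visits. Here we take $\lambda=0$ and include any weight decay in $g$, so the algorithm is exactly (1).

**Theorem 3.** *Suppose the diffusion stays in $\{|x|\le R\}$ up to time $T$ with probability at least $1-\delta$. Suppose also that $|g(x,\omega)|\le G$ whenever*

$$|x|\le R+\frac CG\Big(\sqrt d+\sqrt{\log\big((2+G^2T)/\delta\big)}\Big).$$

*Then $\mathrm{TV}(\mu_T,\nu_T)\lesssim\delta+\sqrt{\mathrm{err}(T)}$ for both step rules.*

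**Example 2.** Let $f_i(x)$ be the output of a depth-$D$ ReLU net, with weights $x$ and no biases, on an input of norm at most one. Let $\ell_i$ be the logistic loss for the corresponding label, and take

$$V(x)=\sum_{i=1}^n\ell_i(f_i(x))+\tfrac12\lambda_0|x|^2,\qquad\lambda_0>0 .$$

Homogeneity and convexity give $\langle x,\nabla(\ell_i\circ f_i)\rangle=Df_i\,\ell_i'(f_i)\ge-D\ell_i(0)\ge-D$ almost everywhere. Itô's formula for $|Y_t|^2$ and optional stopping then show that the first hypothesis holds with

$$R^2=\big(\mathbb E|Y_0|^2+2(d+nD)T\big)/\delta .$$

On the ball of radius $2R$, the single-example gradient estimate has norm at most $n\sqrt D\,(2R)^{D-1}+2\lambda_0R$. Increasing this bound polynomially if necessary gives the second hypothesis. Thus, at any fixed depth, SGLD with batch size one simulates the diffusion to accuracy $O(\delta)$ in a number of steps polynomial in $n$, $d$, $T$, $\lambda_0$, $\mathbb E|Y_0|^2$ and $1/\delta$.

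## 6 KL–Wasserstein envelope: SGLD with a weakly convex potential

A potential is $\rho$-weakly convex if $V+\rho|\cdot|^2/2$ is convex, where $\rho>0$. In optimization, [8] analyzes this class by using the Moreau envelope as a Lyapunov function. We use its counterpart on distributions,

$$\Phi(\mu)=\min_\nu\ \mathrm{KL}(\nu\|\pi)+\rho\,W_2^2(\mu,\nu). \tag{6}$$

This is the value of one step of the scheme in [9]. Up to scaling, it is also the KL case of the hybrid of an f-divergence and $W_2^2$ studied in [10].

**Theorem 4.** *Let $V$ be $\rho$-weakly convex and $\pi\propto e^{-V}$. Assume that $\mathbb E\,g=\nabla V$ almost everywhere and only that $\mathbb E|g(x,\omega)|^2\le G^2$. Let $\mu_0$ have finite second moment and $\mathrm{KL}(\mu_0\|\pi)\le K_0$. Run (1) with the fixed step $h=\frac1{3G}\sqrt{K_0/(\rho N)}$, and let $\bar\mu$ be the law of an iterate chosen uniformly from $x_0,\dots,x_{N-1}$. Then some $\bar\nu$ satisfies*

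$$\max\big\{\mathrm{FI}(\bar\nu\|\pi),\ 4\rho^2W_2^2(\bar\mu,\bar\nu)\big\}\le24\,G\sqrt{\frac{\rho K_0}N}+\frac{16\rho K_0}N .$$

For $\epsilon\le G$, the right side is at most $\epsilon^2$ after $O(\rho G^2K_0/\epsilon^4)$ steps. This is the rate of [8], with $K_0$ in place of the initial optimality gap.

## 7 Lower Bounds

Rescaling space by $G$ and time by $G^2$ reduces to $G=1$. The following examples use exact drifts, $\lambda=0$ and $X_0=0$.

**Theorem 5.** *Let $1/h$ be a sufficiently large integer.*

*(a) For either step rule, some $1$-Lipschitz potential on $\mathbb R$ has $\mathrm{TV}(\mu_1,\nu_1)\ge c\sqrt h$.*

*(b) For either step rule, some drift on $\mathbb R^2$ with $|b|=1$ has $\mathrm{TV}(\mu_T,\nu_T)\ge1/2$ at every integer time $T\ge C/h$.*

*(c) For fixed steps with $h\sqrt d\ge C$, some $2$-Lipschitz potential on $\mathbb R^d$ has $\mathrm{TV}(\mu_1,\nu_1)\ge c$.*

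*(d) For either step rule and every $T>0$, some $1$-Lipschitz potential on $\mathbb R$ has $\mathrm{FI}(\bar\mu_T\|\pi)\ge1/4$, as defined by (4).*

The potentials in the proof are bounded. Adding $(|x|-R)_+$ with $R$ large makes them normalizable, raises the Lipschitz constant by at most one, and preserves the conclusions.

Parts (a) and (b) show that both terms of (3) are needed. Part (c) and Theorem 2 together show that tracking over a horizon of order $1/G^2$, to small constant accuracy, takes $\Theta(\sqrt d)$ fixed steps in the worst case. By Theorem 1 it takes $O(1)$ random steps.

The drift in (b) is not a gradient, so a better dependence on $T$ may be possible for gradients. Part (c) concerns tracking and does not give a lower bound on the bias at equilibrium.

## 8 Related Work

Work on nonsmooth sampling has followed three directions: using convex structure, changing the algorithm, and analyzing equations with irregular drift.

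For convex potentials, [11, 12] analyze subgradient versions of (1), and [13] obtains dimension-free rates with a Gaussian prior. Results for nonconvex potentials use further structure, such as semi-convexity or a difference-of-convex decomposition [14, 15, 16]. Nonsmooth stochastic gradients are also allowed in [17], under regularity conditions on their mean. To our knowledge, no bound polynomial in the dimension and the horizon was known for (1) under Lipschitz continuity of $V$ alone. Theorem 4 combines the one-step estimates of [11] with the envelope argument of [8]. Its additional step is a telescoping bound on the entropy, which keeps the dimension out of the rate.

Among modified algorithms, [18, 19] smooth the potential by random perturbations. Proximal samplers with a rejection step handle Lipschitz potentials with dimension-free step sizes [20, 21]. Under isoperimetry their dependence on accuracy is polylogarithmic, which is better than that of Corollary 2. Our results concern the unadjusted iteration, and we do not claim that it is optimal among all samplers.

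For irregular drifts, weak error rates are proved in [6, 22] and strong rates in [23], with constants depending on the dimension and the horizon. Like [6, 22], we compare Duhamel formulas for the two laws. We do so in $L^4$ relative to the Gaussian transition law. This removes the dimension and lets squared errors add across time blocks. The scheme in [6] randomizes the time argument of a time-dependent drift, which has no effect on the drifts considered here. Exponential time steps appear in [24, 25], and randomized evaluation times were used for smooth sampling in [26]. Passing from a Rényi discretization bound to a convergence bound follows [4, 27].

## 9 Appendix

### 9.1 Proof of Theorem 1

Fix $\alpha\ge2$ and let

$$\tau=\min\{c_0/(\alpha G)^2,\ 1/\lambda\},$$

where $c_0\le1$ is a small absolute constant chosen below. We first study one block $[0,\tau]$, with both processes started from the same point $x$. For random steps, the gradient in use at time $0$ may be any vector $g_0$ with $|g_0|\le G$. For fixed steps, the block starts at a grid time. Lemmas 1–4 cover both rules.

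Let $Z$ solve $dZ_t=-\lambda Z_t\,dt+\sqrt2\,dB_t$ with $Z_0=x$, and let $\gamma_t$ be its law. For $r<t$ and $\sigma=t-r$,

$$Z_t=e^{-\lambda\sigma}Z_r+\sqrt{v_\sigma}\,\xi,\qquad v_\sigma=2\int_0^\sigma e^{-2\lambda u}du,$$

where $\xi\sim N(0,I)$ is independent of $Z_r$. Put $a_\sigma=e^{-\lambda\sigma}/\sqrt{v_\sigma}\le(2\sigma)^{-1/2}$. For a signed measure $m$, define

$$\|m\|_{p,t}=\|dm/d\gamma_t\|_{L^p(\gamma_t)} .$$

**Lemma 1.** *Let $f_t=d\mu_t/d\gamma_t$ and $p_t=d\nu_t/d\gamma_t$. For $t\le\tau$ and $|q|\le4\alpha$, both $\int f_t^q\,d\gamma_t$ and $\int p_t^q\,d\gamma_t$ are $O(1)$. Also, for every $t$,*

$$\int(d\mu_t/d\nu_t)^\alpha\,d\nu_t\le e^{\alpha(\alpha-1)G^2t}. \tag{7}$$

*Proof.* Include the step sizes and the variables $\omega_k$ in the initial σ-field. Each drift is then an adapted functional of the path. By Girsanov's theorem, adding a drift of norm at most $G$ multiplies the path law by $\mathcal D=\exp(M_t-\langle M\rangle_t/2)$, where $M$ is a continuous martingale with $\langle M\rangle_t\le G^2t/2$. For $q\notin(0,1)$,

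$$\mathbb E\,\mathcal D^q=\mathbb E\big[e^{qM_t-q^2\langle M\rangle_t/2}\,e^{q(q-1)\langle M\rangle_t/2}\big]\le e^{q(q-1)G^2t/4}.$$

The density of the endpoint is a conditional expectation of $\mathcal D$, so Jensen's inequality gives the same bound for it. For $q\in(0,1)$ the moment is at most one. Taking the diffusion as the reference process, with drift difference at most $2G$, gives (7). ∎

Given $\sigma>0$ and a weight $w(z,\xi)$, define a signed measure $m[w]_\sigma$ by

$$\int\varphi\,d\big(m[w]_\sigma\big)=\int\mathbb E_\xi\big[\varphi(e^{-\lambda\sigma}z+\sqrt{v_\sigma}\,\xi)\,w(z,\xi)\big]\,m(dz).$$

**Lemma 2.** *For $p\ge1$,*

$$\|m[w]_\sigma\|_{p,r+\sigma}\le\|m\|_{p,r}\ \sup_z\|w(z,\xi)\|_{L^p(\xi)}.$$

*Proof.* If $m=f\gamma_r$, then the density of $m[w]_\sigma$ with respect to $\gamma_{r+\sigma}$ is $\mathbb E[f(Z_r)w(Z_r,\xi)\mid Z_{r+\sigma}]$. Apply Jensen's inequality and use the independence of $Z_r$ and $\xi$. ∎

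We now define one operator for each process. For the diffusion, let

$$K_\sigma m=m\big[a_\sigma\langle b(z),\xi\rangle\big]_\sigma .$$

For fixed $z$, this weight is a one-dimensional Gaussian variable. Lemma 2 therefore gives the dimension-free estimate

$$\|K_\sigma m\|_{p,r+\sigma}\lesssim G\sigma^{-1/2}\|m\|_{p,r},\qquad p\in\{4,8\}. \tag{8}$$

For the algorithm, let $\ell(s)=\int_0^se^{\lambda u}du$ and $\mathcal E(u,\xi)=e^{\langle u,\xi\rangle-|u|^2/2}$. With $S$ distributed as one step size, let

$$J_\sigma m=m\Big[\mathbb E_{S,\omega}\,\mathcal E\big(-a_\sigma\ell(S\wedge\sigma)\,g(z,\omega),\ \xi\big)-1\Big]_\sigma .$$

Let $J^0_\sigma$ be the same operator with $g_0$ in place of $g(z,\omega)$.

**Lemma 3.** *The diffusion satisfies*

$$\nu_t=\gamma_t+\int_0^tK_{t-r}\nu_r\,dr. \tag{9}$$

*For random steps,*

$$\mu_t=\gamma_t+J_t^0\delta_x+\frac1h\int_0^tJ_{t-r}\mu_r\,dr. \tag{10}$$

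*For fixed steps and grid times $t$,*

$$\mu_t=\gamma_t+\sum_{r\in\{0,h,\dots,t-h\}}J_{t-r}\mu_r. \tag{11}$$

*Proof.* For $\varphi\in C_c^\infty$, let $H_\sigma\varphi(z)=\mathbb E\,\varphi(e^{-\lambda\sigma}z+\sqrt{v_\sigma}\,\xi)$. Itô's formula for $H_{t-r}\varphi(Y_r)$ gives

$$\mathbb E\,\varphi(Y_t)=H_t\varphi(x)+\int_0^t\mathbb E\,\langle b,\nabla H_{t-r}\varphi\rangle(Y_r)\,dr .$$

Gaussian integration by parts gives $\nabla H_\sigma\varphi(z)=a_\sigma\mathbb E[\varphi(e^{-\lambda\sigma}z+\sqrt{v_\sigma}\,\xi)\,\xi]$. This proves (9).

Next, let $X^{(k)}$ follow (5) up to time $t_k$ and omit the gradient term afterwards, using the same Brownian motion. Then

$$\varphi(X_t)-\varphi(Z_t)=\sum_{k:\,t_k<t}\big[\varphi(X_t^{(k+1)})-\varphi(X_t^{(k)})\big].$$

Condition on $t_k=r$, $X_r=z$, $g_k$ and $s_k$, and put $\sigma=t-r$. Then $X_t^{(k)}=e^{-\lambda\sigma}z+\sqrt{v_\sigma}\,\xi$ with $\xi$ standard Gaussian. We obtain $X_t^{(k+1)}$ by shifting $\xi$ by $u=-a_\sigma\ell(s_k\wedge\sigma)g_k$, which multiplies the density of $\xi$ by $\mathcal E(u,\xi)$. Averaging over $g_k$ and $s_k$ produces the weight that defines $J_\sigma$. This proves (11).

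For random steps, the term $k=0$ gives $J_t^0\delta_x$. The times $t_1,t_2,\dots$ form a Poisson process of rate $1/h$, and $X$ is continuous and adapted. Hence, for bounded measurable $\psi$, the compensation formula gives

$$\mathbb E\sum_{k\ge1:\,t_k<t}\psi(t_k,X_{t_k})=\frac1h\int_0^t\mathbb E\,\psi(r,X_r)\,dr. \tag{12}$$

Applying this to the remaining terms proves (10). ∎

**Lemma 4.** *Let $r+\sigma\le\tau$, with $\sigma\ge h$ in the case of fixed steps. Then*

$$\big\|(h^{-1}J_\sigma-K_\sigma)m\big\|_{4,r+\sigma}\lesssim\frac G{\sqrt\sigma}\min\Big\{1,\frac h\sigma\Big\}\,\|m\|_{4,r}.$$

*Moreover, $\|J_t^0\delta_x\|_{4,t}\lesssim G\sqrt h$ for $t\le\tau$.*

*Proof.* Since $\lambda\sigma\le1$, we have $s\le\ell(s)\le s+s^2/\sigma$ for $s\le\sigma$. The shift $u=-a_\sigma\ell(S\wedge\sigma)g$ therefore satisfies

$$|u|\lesssim G(S\wedge\sigma)/\sqrt\sigma\le1 .$$

For bounded $|u|$, a Taylor expansion in the scalar Gaussian $\langle u,\xi\rangle$ gives

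$$\|\mathcal E(u,\xi)-1\|_{L^4}\lesssim|u|,\qquad\|\mathcal E(u,\xi)-1-\langle u,\xi\rangle\|_{L^4}\lesssim|u|^2 .$$

So the weight of $h^{-1}J_\sigma-K_\sigma$ has $L^4$ norm at most a constant times

$$\frac G{\sqrt\sigma}\Big|\frac{\mathbb E(S\wedge\sigma)}h-1\Big|+\Big(\frac G{\sqrt\sigma}+G^2\Big)\frac{\mathbb E(S\wedge\sigma)^2}{h\sigma}.$$

The absolute value is $e^{-\sigma/h}$ for random steps and zero for fixed steps. In both cases $\mathbb E(S\wedge\sigma)^2\le\min\{2h^2,h\sigma\}$. Since $G\le\sigma^{-1/2}$, Lemma 2 proves the first claim. The weight of $J_t^0$ has $L^4$ norm $O(G\min\{h,t\}/\sqrt t)$, which proves the second. ∎

We now prove Theorem 1 in three steps.

**Error on one block.** Let $e(t)=\|\mu_t-\nu_t\|_{4,t}$. By Lemma 1, $e$ is bounded on $[0,\tau]$ and $\|\mu_r\|_{4,r}\lesssim1$. Subtract (9) from (10), and use (8) and Lemma 4. Since $\int_0^\infty\sigma^{-1/2}\min\{1,h/\sigma\}\,d\sigma=4\sqrt h$, we get

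$$e(t)\le CG\sqrt h+CG\int_0^t\frac{e(r)}{\sqrt{t-r}}\,dr\le CG\sqrt h+2CG\sqrt\tau\,\sup_{r\le\tau}e(r).$$

The constant $C$ does not depend on $c_0\le1$. Choosing $c_0$ so that $2CG\sqrt\tau\le1/2$ gives

$$\sup_{t\le\tau}e(t)\lesssim G\sqrt h. \tag{13}$$

**Conversion to Rényi divergence.** For $y\ge0$, Taylor's theorem gives

$$y^\alpha\le1+\alpha(y-1)+\alpha^2(y-1)^2(1+y^{\alpha-2}).$$

Take $y=f_t/p_t$ and integrate against $\nu_t$. The linear term vanishes. By Cauchy–Schwarz and Lemma 1,

$$\int\Big(\frac{f_t}{p_t}\Big)^\alpha d\nu_t\le1+\alpha^2e(t)^2\,\big\|p_t^{-1}+f_t^{\alpha-2}p_t^{1-\alpha}\big\|_{L^2(\gamma_t)}\le1+C\alpha^2e(t)^2. \tag{14}$$

**Composition of blocks.** Divide $[s,s+T]$ into $n\le1+T/\tau$ blocks of length at most $\tau$. Start the diffusion at time $s$ from $\mu_s$, and record both processes at the block endpoints.

Because the step sizes are memoryless, (13) and (14) apply to each block conditionally on the algorithm's entire past. Conditioning only on the recorded positions gives a mixture of these laws, all started from the same point. By convexity, the mixture also satisfies the bound $1+C\alpha^2G^2h$.

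Integrating the blocks one at a time, starting from the last, bounds the $\alpha$th moment of the joint density ratio by $(1+C\alpha^2G^2h)^n$. The two recorded sequences thus have Rényi divergence $O(n\alpha G^2h)$. Data processing to the final position completes the proof. ∎

### 9.2 Proof of Theorem 2

Here $\lambda=0$. Put $\theta=Ah\sqrt d$, where $A\ge2$ is a large absolute constant. The additional task is to compare the sum in (11) with the integral in (9).

**Lemma 5.** *Suppose $\sigma,\sigma'\ge\theta$ and $|\sigma-\sigma'|\le h$. Then*

$$\|\gamma_{\sigma'}-\gamma_\sigma\|_{8,\sigma}\lesssim\theta/\sigma,\qquad\|m\|_{4,\sigma}\lesssim\|m\|_{8,\sigma'}, \tag{15}$$

$$\|(K_{\sigma'}-K_\sigma)m\|_{4,r+\sigma}\lesssim G\theta\sigma^{-3/2}\|m\|_{4,r}. \tag{16}$$

*Proof.* Let $L(\xi)$ be the density ratio of $N(0,2\sigma'I)$ to $N(0,2\sigma I)$ at $\sqrt{2\sigma}\,\xi$. With $\eta=1-\sigma/\sigma'$,

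$$\log L=\tfrac\eta2(|\xi|^2-d)+\tfrac d2\big(\eta+\log(1-\eta)\big).$$

We have $|\eta|\sqrt d\le1/A$, and the second term is $O(d\eta^2)$. The variable $(|\xi|^2-d)/\sqrt d$ has an exponential moment bounded uniformly in $d$. For large $A$, the inequality $|e^y-1|\le|y|e^{|y|}$ therefore gives

$$\|L-1\|_{L^8}\lesssim|\eta|\sqrt d\lesssim\theta/\sigma .$$

This is the first claim. The second follows from Cauchy–Schwarz:

$$\|m\|_{4,\sigma}^4\le\|m\|_{8,\sigma'}^4\,(\mathbb E L^7)^{1/2}.$$

Finally, a change of variables gives $K_{\sigma'}m=m\big[(1-\eta)L(\xi)\,a_\sigma\langle b(z),\xi\rangle\big]_\sigma$. Hölder's inequality and Lemma 2 prove (16). ∎

**Lemma 6.** *For grid times $t\le\tau$,*

$$\Big\|\int_0^tK_{t-r}\nu_r\,dr-h\sum_{r\in\{0,h,\dots,t-h\}}K_{t-r}\nu_r\Big\|_{4,t}\lesssim G\sqrt\theta .$$

*Proof.* Write $r'=h\lfloor r/h\rfloor$. It suffices to bound the integral of

$$D(r)=\|K_{t-r}\nu_r-K_{t-r'}\nu_{r'}\|_{4,t}.$$

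By (8) and Lemma 1, $D(r)\lesssim G/\sqrt{t-r}$. The times with $r\le2\theta$ or $r\ge t-\theta$ have total length at most $3\theta$, so they contribute $O(G\sqrt\theta)$.

For the remaining times, $r'\ge\theta$, and (9) gives

$$\begin{aligned}\nu_r-\nu_{r'}={}&(\gamma_r-\gamma_{r'})+\int_0^{r'-\theta}(K_{r-u}-K_{r'-u})\nu_u\,du\\&+\int_{r'-\theta}^rK_{r-u}\nu_u\,du-\int_{r'-\theta}^{r'}K_{r'-u}\nu_u\,du .\end{aligned}$$

We bound the four terms in $\|\cdot\|_{4,r'}$.

- The first is $O(\theta/r)$ by (15).
- The second is $O(G\sqrt\theta)$ by (16).
- The third is $O(G\sqrt\theta)$ in $\|\cdot\|_{8,r}$ by (8), and hence in $\|\cdot\|_{4,r'}$ by (15).
- The fourth is $O(G\sqrt\theta)$ by (8).

Now write

$$K_{t-r}\nu_r-K_{t-r'}\nu_{r'}=K_{t-r'}(\nu_r-\nu_{r'})+(K_{t-r}-K_{t-r'})\nu_r .$$

Applying (8) and (16) yields

$$D(r)\lesssim\frac G{\sqrt{t-r}}\Big(\frac\theta r+G\sqrt\theta+\frac\theta{t-r}\Big).$$

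Each term integrates to $O(G\sqrt\theta)$ over $(2\theta,t-\theta)$. For the first, use $\theta/r\le\sqrt{\theta/r}$ and $\int_0^t(r(t-r))^{-1/2}dr=\pi$. For the second, use $G\sqrt t\le1$. ∎

We now prove Theorem 2. If $h>\tau$, then $\alpha^2G^2h>c_0$, and the Girsanov bound $R_\alpha\le\alpha G^2T$ from the proof of (7) already implies the claim.

Assume $h\le\tau$. Subtracting (9) from (11) and applying Lemmas 4 and 6 gives, at grid times $t\le\tau$,

$$e(t)\le C'G\sqrt\theta+CG\sum_{r\in\{0,h,\dots,t-h\}}\frac{h\,e(r)}{\sqrt{t-r}} .$$

Since $\sum_rh/\sqrt{t-r}\le2\sqrt\tau$, the last term is absorbed as in (13). Thus $e(t)^2\lesssim G^2h\sqrt d$, and (14) applies.

Divide $[s,s+T]$ into $O(1+T/\tau)$ blocks of length at most $\tau$ with endpoints on the grid, together with at most two partial steps. On a partial step, the argument for (7) gives the moment bound $e^{\alpha^2G^2h}$. Composing the blocks as in Section 9.1 finishes the proof. ∎

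### 9.3 Proofs of Corollaries 1 and 2

We use three standard facts about the diffusion [28]. For any initial law $\mu$,

$$\int_0^T\mathrm{FI}(\mu P_t\|\pi)\,dt\le\mathrm{KL}(\mu\|\pi), \tag{17}$$

$$R_2(\mu P_t\|\pi)\le\exp\big(R_2(\mu\|\pi)-2t/C_P\big), \tag{18}$$

$$R_3(\mu P_t\|\pi)\le\tfrac34R_2(\mu\|\pi)\qquad\text{for }t\ge C_{LS}. \tag{19}$$

They follow from entropy dissipation, decay of the $\chi^2$-divergence, and the hypercontractive bound $\|P_tf\|_{L^3(\pi)}\le\|f\|_{L^2(\pi)}$, respectively.

To see that they hold for nonsmooth $V$, take mollifications $V_n$. These are $G$-Lipschitz, have bounded Hessians, and satisfy $V_n\to V$ uniformly and $\nabla V_n\to\nabla V$ almost everywhere. Since $Y_r$ has a density for $r>0$, Girsanov's theorem and dominated convergence give

$$\mathrm{KL}(\mu P_t\|\mu P_t^n)\le\frac14\int_0^t\mathbb E\,|\nabla V_n-\nabla V|^2(Y_r)\,dr\to0 .$$

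Also $d\pi_n/d\pi\to1$ uniformly, so the initial divergences and the two isoperimetric constants converge. The inequalities pass to the limit by lower semicontinuity, using (4) and Fatou's lemma for (17).

*Corollary 1.* By (17) and convexity, $\bar\nu=\frac1T\int_0^T\nu_t\,dt$ has $\mathrm{FI}(\bar\nu\|\pi)\le\epsilon^2$. Theorems 1 and 2 and Pinsker's inequality give $\mathrm{TV}(\bar\mu_T,\bar\nu)\lesssim\sqrt{\mathrm{err}(T)}$. Taking the largest permitted $h$ gives the number of oracle calls. ∎

*Corollary 2.* The Donsker–Varadhan inequality applied to $\log(d\nu/d\pi)$ gives

$$\mathrm{KL}(\mu\|\pi)\le2\,\mathrm{KL}(\mu\|\nu)+R_2(\nu\|\pi).$$

With $\mu=\mu_T$ and $\nu=\nu_T$, Theorems 1 and 2 and (18) prove (a).

Cauchy–Schwarz gives $R_2(\mu\|\pi)\le\frac32R_4(\mu\|\nu)+R_3(\nu\|\pi)$. Hence, for $t\in[C_{LS},2C_{LS}]$, the two theorems and (19) give

$$R_2(\mu_{s+t}\|\pi)\le\tfrac34R_2(\mu_s\|\pi)+C\,\mathrm{err}(C_{LS}).$$

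Iterating over $\lfloor T/C_{LS}\rfloor$ equal intervals proves (b). ∎

### 9.4 Proof of Theorem 3

Set the oracle to zero outside the larger ball in the statement, and call the resulting processes truncated. Take $\alpha=2$. We may assume $h\le\tau$, since otherwise $\mathrm{err}(T)\ge c_0/4$ and the claim is trivial.

The proofs of Theorems 1 and 2 bound the divergence between the entire recorded sequences. For the truncated processes, these sequences are therefore within total variation distance $\eta\lesssim\sqrt{\mathrm{err}(T)}$.

The truncated and original diffusions can be coupled to agree until they leave the larger ball. So they agree up to time $T$, and stay in $\{|x|\le R\}$, with probability at least $1-\delta$. It follows that all recorded positions of the truncated algorithm lie in $\{|x|\le R\}$ with probability at least $1-\delta-\eta$.

There are $O(1+G^2T)$ blocks, each of length at most $1/G^2$. Within a block, the drift moves the algorithm by at most $1/G$. By Gaussian concentration and a union bound, with probability at least $1-\delta$ the Brownian displacement throughout every block is

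$$O\Big(\big(\sqrt d+\sqrt{\log((2+G^2T)/\delta)}\big)/G\Big).$$

On these two events, the truncated algorithm stays in the larger ball and agrees with the original algorithm. The triangle inequality gives $\mathrm{TV}(\mu_T,\nu_T)\le3\delta+2\eta$. ∎

### 9.5 Proof of Theorem 4

In this proof $\mu_k$ is the law of $x_k$, and $T=Nh$. Since $|\nabla V|\le G$ almost everywhere, $V$ is $G$-Lipschitz. Write

$$H(\nu)=\int\nu\log\nu,\qquad F(\nu)=\mathrm{KL}(\nu\|\pi)=H(\nu)+\int V\,d\nu+\text{const}.$$

Each $\mu_k$ has a density, a finite second moment, and finite entropy $H_k=H(\mu_k)$.

**One step.** Let $\nu$ have finite second moment and finite entropy. Let $m_k$ be the law of $x_k-hg_k$. Couple $x_k$ optimally with $y\sim\nu$ and expand $\mathbb E|x_k-hg_k-y|^2$. Weak convexity gives

$$W_2^2(m_k,\nu)\le(1+\rho h)W_2^2(\mu_k,\nu)-2h\int V\,d(\mu_k-\nu)+h^2G^2 .$$

Since $\mu_{k+1}=m_k*N(0,2hI)$, the evolution variational inequality for the heat flow [11, 29] states that

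$$W_2^2(\mu_{k+1},\nu)\le W_2^2(m_k,\nu)-2h\big(H_{k+1}-H(\nu)\big).$$

Adding the two inequalities,

$$W_2^2(\mu_{k+1},\nu)\le(1+\rho h)W_2^2(\mu_k,\nu)-2h\big(F(\mu_k)-F(\nu)\big)+2h(H_k-H_{k+1})+h^2G^2. \tag{20}$$

**Total entropy change.** Let $E=H_0-H_N$. Take $\nu=\mu_k$ in (20) and sum over $k$. The triangle and Cauchy–Schwarz inequalities give

$$W_2^2(\mu_0,\mu_N)\le2TE+G^2T^2 .$$

Since $F\ge0$ and $V$ is $G$-Lipschitz, we also have $E\le K_0+G\,W_2(\mu_0,\mu_N)$. If $E>0$, these bounds imply

$$E\le K_0+G^2T+G\sqrt{2TE}\le K_0+2G^2T+E/2 .$$

So in all cases $E\le2K_0+4G^2T$.

**The envelope.** The minimum in (6) is attained, because the sublevel sets of $F$ are weakly compact and both terms are weakly lower semicontinuous. Let $\nu_k$ be a minimizer for $\mu_k$, and put $w_k=W_2(\mu_k,\nu_k)$.

Comparison with $\nu=\mu_k$ gives $F(\mu_k)-F(\nu_k)\ge\rho w_k^2$. Using $\nu_k$ as a candidate in $\Phi(\mu_{k+1})$ and applying (20),

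$$\Phi(\mu_{k+1})\le\Phi(\mu_k)-\rho^2hw_k^2+2\rho h(H_k-H_{k+1})+\rho h^2G^2 .$$

Sum over $k$, using $\Phi\ge0$, $\Phi(\mu_0)\le K_0$ and the bound on $E$:

$$\frac1N\sum_{k<N}4\rho^2w_k^2\le\frac{4K_0}{Nh}+\frac{16\rho K_0}N+36\rho hG^2. \tag{21}$$

**Fisher information of the minimizers.** Let $v$ be a smooth compactly supported vector field, and push $\nu_k$ forward by $\mathrm{id}+\varepsilon v$. The derivative of $F$ at $\varepsilon=0$ is $\int(\langle\nabla V,v\rangle-\operatorname{div}v)\,d\nu_k$. The distance to $\mu_k$ changes by at most $|\varepsilon|\,\|v\|_{L^2(\nu_k)}$. Minimality therefore gives

$$\Big|\int\big(\langle\nabla V,v\rangle-\operatorname{div}v\big)\,d\nu_k\Big|\le2\rho w_k\|v\|_{L^2(\nu_k)} .$$

By (4), $\mathrm{FI}(\nu_k\|\pi)\le4\rho^2w_k^2$. Take $\bar\nu=\frac1N\sum_{k<N}\nu_k$, use convexity of $\mathrm{FI}$ and $W_2^2$, and substitute $h$ in (21). ∎

### 9.6 Proof of Theorem 5

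For parts (a), (b) and (d), take $V(x)=\sin(kx)/k$ with $k\ge1$. We first record estimates that hold for every starting point and every initial gradient of norm at most one.

For any real process $X$ with noise $\sqrt2\,dB$ and drift bounded by one, Itô's formula gives

$$|\mathbb E\,e^{ikX_t}|\le e^{-k^2t}+1/k. \tag{22}$$

For the diffusion,

$$\frac d{dt}\mathbb E\sin kY_t=-k^2\,\mathbb E\sin kY_t-\frac k2\big(1+\mathbb E\cos2kY_t\big).$$

Solving this equation and applying (22) at frequency $2k$ gives

$$\mathbb E\sin kY_t=-\frac1{2k}+O\big(e^{-k^2t}+k^{-2}\big). \tag{23}$$

For the algorithm, condition on the step sizes. If there is no oracle call in $(0,t)$, then $|\mathbb E\,e^{ikX_t}|\le e^{-k^2t}$. Otherwise, let $t-a$ be the last such call. The subsequent noise multiplies the Fourier coefficient by $e^{-k^2a}$, and the drift changes the phase by at most $ka$. By (22),

$$|\mathbb E\,e^{ikX_t}|\le e^{-k^2t}+\frac1k(1+k^2a)e^{-k^2a}. \tag{24}$$

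**(a)** Take $k=3/\sqrt h$. For random steps, $a$ has sub-probability density $h^{-1}e^{-a/h}$ on $(0,t)$, so the mean of $(1+k^2a)e^{-k^2a}$ is at most $\frac1{10}+\frac9{100}$. For fixed steps at a grid time, this factor is at most $10e^{-9}$. In both cases,

$$|\mathbb E\sin kX_t|\le e^{-k^2t}+\frac1{5k}. \tag{25}$$

Comparing (23) and (25) at $t=1$ proves (a).

**(b)** With the same $k$, take $b(x)=(-\cos kx_1,\ \sin kx_1)$. The first coordinate evolves as in (a). Consider the increment of the second coordinate over a unit interval, conditionally on the past.

For the diffusion, its mean is $-1/(2k)+O(h)$ by (23). For the algorithm, its mean has absolute value at most $1/(5k)+O(h)$. This follows by summing (25) for fixed steps, and from (25) and (12) for random steps.

For small $h$, the conditional means are thus at most $-0.45/k$ for the diffusion and at least $-0.25/k$ for the algorithm. All conditional variances are $O(1)$. By Chebyshev's inequality for the centered martingales, thresholding the second coordinate at $-0.35\,T/k$ distinguishes the two laws with error probability $O(k^2/T)=O(1/(hT))$.

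**(c)** Write $x=(u,z)\in\mathbb R\times\mathbb R^m$ with $m=d-1$, and let $M=h\sqrt m\ge4\pi$. Define

$$\vartheta(z)=\min\Big\{\frac{|z|^2}{2m},\,2\Big\},\qquad V(u,z)=\sin u\,\cos\frac{2\pi\vartheta(z)}h .$$

The function $\vartheta$ is $2/\sqrt m$-Lipschitz. Hence $|\partial_uV|\le1$ and $|\nabla_zV|\le4\pi/M\le1$.

For either process and $t\le1$, we have $|z_t-\sqrt2B_t|\le1$, where $B$ is the $m$-dimensional driving Brownian motion. The variable $|B_t|^2/m$ has mean $t$ and variance at most $2/m$. Therefore $\mathbb E|\vartheta(z_t)-t|\le4/\sqrt m$, and

$$\mathbb E\Big|\cos\frac{2\pi\vartheta(z_t)}h-\cos\frac{2\pi t}h\Big|\le\frac{8\pi}M. \tag{26}$$

If $\beta_r$ denotes the drift of the first coordinate, Itô's formula gives

$$\mathbb E\sin u_1=\int_0^1e^{r-1}\,\mathbb E[\beta_r\cos u_r]\,dr .$$

The algorithm evaluates the drift only at multiples of $h$, where $\cos(2\pi t/h)=1$. By (26), it satisfies

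$$\mathbb E\sin u_1=-\int_0^1e^{r-1}\,\mathbb E\cos^2u_r\,dr+O(\sqrt h+1/M).$$

For $r\le1/10$, we have $\mathbb E\cos^2u_r\ge1-\mathbb E\,u_r^2\ge1-2r^2-4r\ge1/2$. The integral is therefore at least $1/(20e)$.

For the diffusion, (26) gives instead

$$\mathbb E\sin u_1=-\int_0^1e^{r-1}\cos\frac{2\pi r}h\ \mathbb E\cos^2u_r\,dr+O(1/M).$$

By Itô's formula, $r\mapsto\mathbb E\cos^2u_r$ is Lipschitz with an absolute constant. Integration by parts shows that this integral is $O(h)$. For small $h$ and large $M$, the two expectations differ by an absolute constant, which proves (c).

**(d)** Return to $V(x)=\sin(kx)/k$, and let $k\to\infty$ with $h$ and $T$ fixed. Using cutoffs of $w(x)=\cos kx$ in (4) gives

$$\mathrm{FI}(\bar\mu_T\|\pi)\ge\frac1T\int_0^T\mathbb E\big[\cos^2kX_t+2k\sin kX_t\big]\,dt .$$

The time average of the first term tends to $1/2$ by (22). That of the second tends to zero by (24) and dominated convergence, since $a>0$ almost surely. A sufficiently large $k$ proves (d). ∎
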